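# Necessary and Sufficient Conditions for Almost Sure Convergence Rates of Anticorrelated Particle Filters

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We determine when particle filters with antithetic, stratified or hybrid prediction and multinomial resampling converge almost surely, and how fast. The horizon and the observations are fixed, and the event channels are randomized independently. The dimension and the number of strata are arbitrary, and neither continuity nor boundedness of the model is assumed. For each regular rate between $1$ and $\sqrt{\log N/N}$, a series test on the likelihoods is sufficient for convergence at that rate on bounded test functions. The test is also necessary when runs with different particle numbers $N$ are independent. For convergence alone it is a second moment condition. For independent runs of the bootstrap filter with fixed block size, we find the exact error constant whenever the fastest rate holds.**

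## I. INTRODUCTION

Optimal filters can rarely be computed exactly, and since the bootstrap filter [3] they have commonly been approximated by a population of $N$ random particles. A basic requirement is that the approximation converge with probability one as $N$ grows. The classical result [2] gives almost sure weak convergence for a Feller transition kernel and a bounded, continuous, strictly positive likelihood.

Maginnis, West and Dullerud [1] proposed antithetic, stratified and hybrid sampling in the prediction step, with tau-leaping systems [4] as the intended application. Their Theorem 2 proves almost sure weak convergence under the hypotheses of [2], in one dimension and for a fixed number of strata. It gives no rate, and the multidimensional case is left open. Other work on dependent sampling includes weak limit theorems for antithetic mutation [5] and almost sure convergence under negatively associated resampling [6].

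Even for independent sampling, the results known to us give only sufficient conditions. Exponential bounds are available for bounded weights [7], recently also along whole trajectories [8], and moderate deviations are studied in [9]. For unbounded weights, Mbalawata and Särkkä [10] obtain almost sure convergence from uniformly bounded conditional fourth moments. Closest to our question, Rohrbach and Jack [11] consider independent runs for different $N$. They prove almost sure convergence under assumptions stronger than those of their central limit theorem, and they exhibit a filter that converges in probability but not almost surely.

Here we find the exact condition, for the anticorrelated filters and the ordinary one alike. Let $h_{s,t}$ be the likelihood of the observations at times $s,\dots,t$ as a function of the state at time $s$. For independent runs, the error on bounded test functions has the stated almost sure order at all times up to $T$ if and only if the stated function is integrable under the predictive law at time $s$, for all $s\le t\le T$.

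| Order of the error | Integrable function |
|---|---|
| $o(1)$ | $h_{s,t}^2$ |
| $o(N^{-\beta})$, $0<\beta<1/2$ | $h_{s,t}^{2/(1-\beta)}$ |
| $O(\sqrt{\log N/N})$ | $h_{s,t}^4/\log^2(e+h_{s,t})$ |

Sufficiency holds however the runs are coupled, and a bounded likelihood satisfies every row. For a single i.i.d. average these thresholds are classical [12]–[15], and we borrow the truncation idea from that theory. The new difficulties are that the particles are dependent and that resampling turns one heavy particle into many descendants.

Section II describes the filters and proves the sampling inequalities we need. Section III proves the characterization and gives an example. Section IV treats tau-leaping systems and the error constant, and Section V concludes.

## II. PRELIMINARIES

### A. Optimal Filtering

Write $(\nu,\varphi)=\int\varphi\,d\nu$. The signal is a Markov chain in $\mathbb R^{n_x}$ with initial law $\mu$ and kernels $K_t$. Fix observations $y_1,\dots,y_T$, with Borel likelihoods $g_t:\mathbb R^{n_x}\to[0,\infty)$. Our only standing assumption is that Bayes' formula makes sense, that is, $0<(\pi_{t|t-1},g_t)<\infty$. Rescaling $g_t$ changes none of the filters, so we take this number to be one. Then $\pi_{0|0}=\mu$ and
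$$\pi_{t|t-1}=\pi_{t-1|t-1}K_t,\qquad(\pi_{t|t},\varphi)=(\pi_{t|t-1},g_t\varphi).$$
With the convention $0\cdot\infty=0$, put
$$h_{t,t}=g_t,\qquad h_{s,t}=g_s\,K_{s+1}h_{s+1,t}\quad(s<t).$$

### B. Particle Filtering

Given predicted particles $\tilde x_t^1,\dots,\tilde x_t^N$, let $\tilde\pi_{t|t}^N$ give them masses proportional to $g_t(\tilde x_t^j)$, or equal masses if all these numbers vanish. Resampling draws $x_t^1,\dots,x_t^N$ independently from $\tilde\pi^N_{t|t}$. Their empirical measure is $\pi^N_{t|t}$, and the error is
$$e_t^N(\varphi)=(\pi^N_{t|t},\varphi)-(\pi_{t|t},\varphi).$$
We treat both prediction steps of [1]. Each is driven by uniform variates $U_t^j$.

*Mixture filter* ($n_x=1$). Set $\tilde x_t^j=F^{-1}(U_t^j)$, where $F$ is the distribution function of $\pi^N_{t-1|t-1}K_t$. The initial particles are drawn from $\mu$ in the same way. This is the filter of [1, Theorem 2].

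*Bootstrap filter* (any $n_x$). The initial particles are i.i.d. from $\mu$, and $\tilde x_t^j=\Gamma_t(x_{t-1}^j,U_t^j)$. Here $\Gamma_t$ is Borel, and $\Gamma_t(x,\cdot)$ carries the uniform law on $(0,1)^I$ to $K_t(\cdot|x)$. The $I$ coordinates are called channels. For the mixture filter we set $I=1$.

### C. Anticorrelated Sampling

The particle number ranges over the multiples $N\ge3$ of a fixed integer, and so do all series in $N$. In each channel the $N$ variates form independent blocks of a size $M$ dividing $N$. A block is generated in one of four ways.

- *Naive:* $M=1$.
- *Antithetic:* $M=2$, and the block is $(U,1-U)$.
- *Stratified:* draw independent uniform points in the strata $[\frac{l-1}M,\frac lM)$ and permute them uniformly.
- *Hybrid:* for even $M$, draw the points of the lower $M/2$ strata, adjoin their reflections about $1/2$, and permute uniformly.

In the last two cases $M$ may depend on $N$ in any way, including $M=N$. Different channels and times use independent randomness, including independent permutations.

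We say that a random vector $(\xi_1,\dots,\xi_N)$ *has constant* $\theta\ge1$ if it obeys the Marcinkiewicz–Zygmund inequality
$$\Big\|\sum_j\big(f_j(\xi_j)-\mathbb Ef_j(\xi_j)\big)\Big\|_q\le\theta\sqrt q\,\|W^{1/2}\|_q,\qquad W=\sum_jf_j(\xi_j)^2,\tag{1}$$
for all bounded measurable $f_j$ and all even $q\ge2$.

*Lemma 1:* Let $U^1,\dots,U^N\in(0,1)^I$ be sampled as above. Let $x^1,\dots,x^N$ be independent of these and of each other. Then $(x^j,U^j)_{j\le N}$ has constant $6I+2$.

*Proof:* Independent entries have constant 2, by symmetrization and Khintchine's inequality. A vector that splits into two groups, each with independent entries, therefore has constant 4.

Next let $\sigma_j\in\{1,\dots,M\}$ be labels permuted uniformly and independently in each block. We use Chatterjee's exchangeable pair argument [16]. Let $Y$ be the centered sum in (1). Let $Y^{ij}$ be its value after exchanging $\sigma_i$ and $\sigma_j$, and put $\Delta_{ij}=Y-Y^{ij}$. Summing over ordered pairs in a common block gives
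$$\sum\Delta_{ij}=2MY,\qquad\sum\Delta_{ij}^2\le8M(W+\mathbb EW).$$
The pair $(Y,Y^{ij})$ is exchangeable, and $|a^{q-1}-b^{q-1}|\le\frac{q-1}2|a-b|(a^{q-2}+b^{q-2})$. Hence
$$2M\,\mathbb EY^q=\tfrac12\sum\mathbb E\,\Delta_{ij}\big(Y^{q-1}-(Y^{ij})^{q-1}\big)\le4M(q-1)\,\mathbb E\big[(W+\mathbb EW)Y^{q-2}\big].$$
By Hölder's inequality the labels have constant 2.

Finally, constants add in the following sense. Suppose $\xi$ has constant $\theta$ and $\xi'$ has constant $\theta'$ conditionally on $\xi$. Suppose also that the conditional law of $\xi'_j$ depends only on $j$ and $\xi_j$. Then $(\xi_j,\xi'_j)_j$ has constant $\theta+\theta'$. To see this, center first at $\bar f_j(\xi_j)=\mathbb E[f_j(\xi_j,\xi'_j)|\xi]$, apply (1) twice, and use $\sum\bar f_j(\xi_j)^2\le\mathbb E[W|\xi]$.

Given the labels, stratified variates are independent, and hybrid variates split into two groups of independent entries. Antithetic variates split in this way unconditionally. So each channel has constant 6, and we add over the channels and the $x^j$. ■

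Below, $C$ denotes finite constants that do not depend on $N$ and may change from line to line. Put $\psi(v)=\min(v^8,1)$ and $B=33\theta^2$.

*Lemma 2:* Let $(\xi_j)$ have constant $\theta$, and let each $\xi_j$ have law $\nu$. Write $S(f)=\sum_jf(\xi_j)$ and $\lambda(f)=N(\nu,f)$. If $|f|\le L$ and $u\ge1$, then
$$\mathbb P\Big(|S(f)-\lambda(f)|>\frac{\lambda(f^2)}{2L}+BuL\Big)\le e^{-u}.\tag{2}$$
If $f\ge0$, then, with $C$ depending only on $\theta$,
$$\mathbb E\,\psi(S(f))\le C\big[\psi(\lambda(f))+\lambda(\psi\circ f)\big].\tag{3}$$
If $0\le f\le b$, then
$$\min(\lambda(f),1)\le(2+2\theta^2b)\,\mathbb E\min(S(f),1).\tag{4}$$

*Proof:* For (2), choose a multiple $q$ of 4 in $[u,5u]$ and put $w=\|S(f^2)^{1/2}\|_q$. Applying (1) to $f^2$ with exponent $q/2$ gives $w^2\le\lambda(f^2)+\theta\sqrt qLw$. Thus $w\le\lambda(f^2)^{1/2}+\theta\sqrt qL$, and
$$e\,\|S(f)-\lambda(f)\|_q\le e\theta\sqrt{5u\lambda(f^2)}+5e\theta^2uL\le\frac{\lambda(f^2)}{2L}+BuL.$$
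Markov's inequality gives (2).

For (3), we may replace $f$ by $\min(f,1)$ and assume $\lambda(f)\le1$. Let $f^*=\max_jf(\xi_j)$. Since $S(f^2)\le f^*S(f)$, (1) gives
$$\|S(f)\|_8\le\lambda(f)+\theta\sqrt8\,\|f^*\|_8^{1/2}\|S(f)\|_8^{1/2}.$$
So $\|S(f)\|_8\le2\lambda(f)+8\theta^2\|f^*\|_8$, while $\|f^*\|_8^8\le\lambda(f^8)$.

For (4), put $Y=S(f)$ and $m=\lambda(f)$, and assume $m>0$. By (1), $\operatorname{Var}Y\le2\theta^2bm$. The Cauchy–Schwarz inequality yields
$$\mathbb E\min(Y,1)\ge\mathbb E\frac Y{1+Y}\ge\frac{m^2}{\mathbb E[Y(1+Y)]}\ge\frac m{1+m+2\theta^2b},$$
which implies (4). ■

## III. ANTICORRELATED PARTICLE FILTER IN ANY DIMENSION

We write both filters as a sequence of sampling stages $k=0,1,\dots$, in the Feynman–Kac notation of [7]. Stage $k$ has a target law $\eta_k$, a weight $G_k$ with $(\eta_k,G_k)=1$ and, for $k\ge1$, an incoming kernel $P_k$.

- In the bootstrap filter, stage $t-1$ consists of the $\tilde x_t^j$, with $(\eta,G,P)=(\pi_{t|t-1},g_t,K_t)$. Resampling counts as part of the following stage.
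- In the mixture filter, these same data describe stage $2t-1$. Stage $2t$ consists of the $x_t^j$, with $(\eta,G,P)=(\pi_{t|t},1,\mathrm{Id})$.

Given the earlier stages, the particles of stage $k$ have a common law $\nu_k$, with $\nu_0=\eta_0$. By Lemma 1 they have constant $\theta=6I+2$, so Lemma 2 applies conditionally. Denote the corresponding functionals by $S_k$ and $\lambda_k$, and put $D_k=S_k-\lambda_k$. Define
$$Q_kf=G_{k-1}P_kf,\qquad Q_{k,n}=Q_{k+1}\cdots Q_n,\qquad H_{k,n}=Q_{k,n}G_n,$$
where $Q_{n,n}$ is the identity. Then $\eta_kQ_{k,n}=\eta_n$. With $Z_0=1$ and $Z_{k+1}=Z_kS_k(G_k)/N$, we have for $f\ge0$
$$Z_k\lambda_k(f)=Z_{k-1}S_{k-1}(Q_kf),\qquad\mathbb E[Z_kS_k(f)]=\mathbb E[Z_k\lambda_k(f)]=N(\eta_k,f).\tag{5}$$
The first identity restates the algorithm, and the second follows from it by induction. In particular, $\eta_k$-null sets can be ignored when $Z_k>0$. The event
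$$\Omega_n=\{1/2\le Z_k\le2\text{ for all }k\le n\}$$
is determined before stage $n$ is drawn.

A *regular rate* is a positive sequence $(r_N)$, indexed by all integers $N\ge3$, such that
$$r_N\text{ is nonincreasing},\qquad\sqrt N\,r_N\text{ is nondecreasing},\qquad\inf_Nr_N\sqrt{N/\log N}>0.$$
Fix one and put $a_N=Nr_N$. Then
$$\sqrt{N'/N}\le a_{N'}/a_N\le N'/N\qquad(N'\ge N).\tag{6}$$
Let $\mathcal L(\eta)$ be the class of measurable $h\ge0$ with $\sum_NN\eta(h>a_N)<\infty$. A sequence of events indexed by $N$ holds *typically* if the probabilities of their complements are summable.

### A. Sufficient Conditions

*Lemma 3:* The class $\mathcal L(\eta)$ lies in $L^2(\eta)$ and is closed under sums and positive multiples. If $h\in\mathcal L(\eta)$, then
$$\sum_N\frac N{a_N}(\eta,h1_{h>a_N})<\infty,\qquad\sum_NN\big(\eta,\psi(h/a_N)\big)<\infty,\tag{7}$$
$$\frac N{a_N}(\eta,h1_{h>a_N/\log N})\le\frac{C\log^3N}N.\tag{8}$$
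If $P$ is a Markov kernel and $h\in\mathcal L(\eta P)$, then $Ph\in\mathcal L(\eta)$.

*Proof:* Let $\iota(v)$ be the least integer $i\ge3$ with $a_i\ge v$. Then $v>a_N$ exactly when $N<\iota(v)$. So $h\in\mathcal L(\eta)$ if and only if $(\eta,\iota(h)^2)<\infty$. By (6), $v\le C\iota(v)$ and $\iota(cv)\le\lceil c^2\rceil\iota(v)$, which proves the first sentence.

Write $\iota=\iota(h)$. By (6), $h/a_N\le\iota/N$ for $N<\iota$, and $h/a_N\le\sqrt{\iota/N}$ for $N\ge\iota$. Before integration, both series in (7) are therefore at most $C\iota^2$.

For (8), suppose $h>a_N/\log N$. If $N<\iota$, then $Nh/a_N\le\iota^2/N$. Otherwise $N/\iota<\log^2N$, and
$$Nh/a_N\le(\iota^2/N)(N/\iota)^{3/2}\le\iota^2\log^3N/N.$$

The last assertion follows from (7) and $\eta(Ph>2a_N)\le(\eta P,h1_{h>a_N})/a_N$. ■

*Lemma 4:* Suppose $\Omega_n$ holds typically. Let $h_k\in\mathcal L(\eta_k)$, $k\le n$, satisfy $Q_kh_k\le h_{k-1}$, and put $V=\max_k(\eta_k,h_k^2)$. Fix $\kappa\ge0$ and $\varepsilon>0$, and set
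$$d_N=\varepsilon a_N+\frac{VN\log N}{\varepsilon a_N}.$$
Let $k\le n$, and for each $N$ take a deterministic family of at most $N^\kappa$ functions with $|f|\le h_k$. Then typically, for all $f$ in the family,
$$|D_k(f)|+|Z_kS_k(f)-N(\eta_k,f)|\le Cd_N,\tag{9}$$
where $C$ depends only on $\theta$, $n$ and $\kappa$.

*Proof:* Put $a=\varepsilon a_N$ and $L=a/\log N$. We first control the values above $L$. Let $f_k=h_k1_{h_k>L}/a$ and $f_l=Q_{l,k}f_k\le h_l/a$. Set
$$p_l=\mathbb E[\psi(S_l(f_l));\Omega_l],\qquad p_l'=\mathbb E[\psi(\lambda_l(f_l));\Omega_l].$$
By (3) and (5),
$$p_l\le Cp'_l+CN\big(\eta_l,\psi(h_l/a)\big),\qquad p'_l\le4^8p_{l-1},\qquad p_0'=\psi\big(N(\eta_k,f_k)\big).$$
Apply (7) and (8) to the functions $h_l/\varepsilon$. Induction on $l$ shows that all $p_l$ and $p'_l$ are summable in $N$. Hence typically
$$S_k(h_k1_{h_k>L})\le a,\qquad\lambda_k(h_k1_{h_k>L})\le a.$$

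Now apply (2) to each $f1_{h_k\le L}$ with $u=(\kappa+2)\log N$, and take a union bound. Typically, for all $f$ in the family,
$$|D_k(f)|\le\tfrac12\lambda_k(w)+Ca,\qquad w=h_k^21_{h_k\le L}/L.\tag{10}$$
Here $w\le h_k$ and $N(\eta_k,w)\le d_N$. For $k=0$ this proves (9).

Assume (9) at stage $k-1$. Applied to $Q_kw$ and combined with (5), it gives $Z_k\lambda_k(w)\le Cd_N$ typically. So (10) bounds $|D_k(f)|$ by $Cd_N$. Finally,
$$Z_kS_k(f)-N(\eta_k,f)=Z_kD_k(f)+\big[Z_{k-1}S_{k-1}(Q_kf)-N(\eta_{k-1},Q_kf)\big],$$
and the induction hypothesis bounds the bracket. ■

Let $(\mathrm C_n)$ be the condition that $H_{k,l}\in\mathcal L(\eta_k)$ for all $k\le l\le n$, with $(\mathrm C_{-1})$ empty. Under $(\mathrm C_n)$, the functions
$$h_k=1+\sum_{l=k}^nH_{k,l}\tag{11}$$
meet the requirements of Lemma 4. Also $\limsup d_N/N\le\varepsilon r_3$. Taking $f=G_n$ and $\varepsilon$ small, and arguing by induction from the sure event $\Omega_0$, we obtain
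$$(\mathrm C_n)\ \Longrightarrow\ \Omega_{n+1}\text{ holds typically and }Z_{n+1}\to1\text{ almost surely}.\tag{12}$$

### B. Necessary Conditions

A particle with a large value of $H_{k,n}$ makes a large contribution to $Z_{n+1}$ in expectation. That expectation may, however, come from descendants that are almost never sampled. We therefore work with a truncated version of $H_{k,n}$ that measures the contribution a particle is likely to make.

*Lemma 5:* Suppose $(\mathrm C_{n-1})$ holds and, for some $C_0$, typically $Z_{n+1}\le1+C_0r_N$. Then $(\mathrm C_n)$ holds.

*Proof:* Write $H_k=H_{k,n}$, so that $(\eta_k,H_k)=1$. By (12), $\Omega_n$ holds typically. It suffices to treat two cases:

(i) $r_N\equiv1$;

(ii) $H_k\in L^2(\eta_k)$ for all $k$.

Indeed, the hypotheses for any regular rate imply those for $r_N\equiv1$, and the conclusion of case (i) puts us in case (ii).

*Step 1: A truncated recursion.* For $L>0$ let $\chi(v)=v-v^2/(2L)$ on $[0,L]$ and $\chi(v)=L/2$ beyond. Put $\bar\chi(v)=v-\chi(v)$, so that $0\le\bar\chi(v)\le\min(v,v^2/(2L))$. Starting from a function $0\le f_m\le H_m$ at a stage $m\le n$, define $f_{l-1}=Q_l\chi(f_l)$. Then $f_l\le H_l$, and telescoping gives
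$$Q_{k,m}f_m=f_k+\sum_{l=k+1}^mQ_{k,l}\bar\chi(f_l).\tag{13}$$
By (2) applied to $\min(f_l,L)$, the event
$$A_l=\{S_l(f_l)\ge\lambda_l(\chi(f_l))-BuL\}$$
has probability at least $1-e^{-u}$ given the earlier stages. On $A_l\cap\Omega_n$ with $l\ge1$, (5) gives
$$Z_lS_l(f_l)\ge Z_{l-1}S_{l-1}(f_{l-1})-2BuL.\tag{14}$$

*Step 2: Underestimation is rare.* We claim that for every deterministic sequence of functions $0\le f\le H_k$, typically
$$Z_kS_k(f)\ge N(\eta_k,f)-Ca_N,\tag{15}$$
with $C$ independent of the sequence. In case (i) this is trivial with $C=1$.

In case (ii), start Step 1 from $f$ at stage $k$, with $L=\sqrt{N/\log N}$ and $u=2\log N$. All the $A_l$ hold typically. Then (13), (14) and $A_0$ give
$$Z_kS_k(f)\ge N(\eta_k,f)-\frac N{2L}\sum_{l\le k}(\eta_l,H_l^2)-2(k+1)BuL.$$
The loss is $O(\sqrt{N\log N})=O(a_N)$, as claimed.

*Step 3: Large particles are rare.* From now on, start Step 1 from $f_n=G_n$, with $L=a_N$ and $u=\log(2n+3)$. For $R\ge1$ put
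$$E_k=\{f_k>Ra_N\},\qquad J_k=\{S_k(1_{E_k})\ge1\}.$$
We have $N(\eta_k,f_k1_{E_k^c})\ge N-Ca_N$, with $C$ independent of $R$. This is trivial in case (i). In case (ii), (13) bounds the deficit by $(N/a_N)\sum_{l\ge k}(\eta_l,H_l^2)$, and $N/a_N\le Ca_N$.

Apply (15) to $f_k1_{E_k^c}$, add the contribution of one particle in $E_k$, and use (14). Outside events of summable probability, $J_k\cap\bigcap_{l>k}A_l$ then implies
$$NZ_{n+1}\ge N+(R/2-C-2nBu)\,a_N.$$
Fix $R$ so that the expression in parentheses exceeds $C_0$ for every $k$. By hypothesis, $\mathbb P(J_k\cap\bigcap_{l>k}A_l)$ is then summable. This probability is at least $(1-ne^{-u})\mathbb P(J_k)\ge\mathbb P(J_k)/2$. Hence $\sum_N\mathbb P(J_k)<\infty$.

*Step 4: From particles to target laws.* We prove by induction on $k$ that
$$\sum_NN\eta_k(E_k)<\infty,\qquad\sum_N\frac N{a_N}(\eta_k,f_k1_{E_k})<\infty.\tag{16}$$
Large particles may occur in clusters, so we count only those without a large ancestor. Define $w_k=1_{E_k}$ and $w_l=1_{E_l^c}Q_{l+1}w_{l+1}$ for $l<k$. We have $\chi(f_k)=a_N/2$ on $E_k$, and $f_l\le2R\chi(f_l)$ off $E_l$. Backward induction on $l$ therefore gives
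$$w_l\le C\chi(f_l)/a_N\le C,\qquad Q_{l+1}w_{l+1}\le Cf_l/a_N.\tag{17}$$

On $\Omega_n$, (5) gives $S_{l-1}(w_{l-1})\le4\lambda_l(w_l)$. Using this and (4) at the stages $0,\dots,k$, we get
$$\min\big(N(\eta_0,w_0),1\big)\le C\,\mathbb P(J_k)+C\,\mathbb P(\Omega_n^c).$$
Thus $N(\eta_0,w_0)$ is summable. By telescoping and (17),
$$\eta_k(E_k)=(\eta_0,w_0)+\sum_{l<k}(\eta_l,1_{E_l}Q_{l+1}w_{l+1})\le(\eta_0,w_0)+\frac C{a_N}\sum_{l<k}(\eta_l,f_l1_{E_l}).$$
The induction hypothesis now shows that the first series in (16) converges.

For the second series, note that $\chi(v)$ is nondecreasing in both $v$ and $L$, and that $\chi(v)/L$ is a function of $v/L$ alone. It follows that $f_k$ is nondecreasing in $N$, while $f_k/a_N$ is nonincreasing. So the sets $E_k$ decrease with $N$.

Let $N_*(x)$ be the first particle number for which $x\notin E_k$. The first series shows that $(\eta_k,N_*^2)<\infty$. For $N<N_*$, monotonicity and (6) give $f_k\le Ra_{N_*}\le Ra_NN_*/N$. The second series is thus at most $R(\eta_k,N_*^2)$.

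*Step 5: Removing the truncation.* Let $\delta=1/(n+1)$. Then $\bar\chi(v)\le\delta v/2+v1_{v>\delta a_N}$, so (13) yields
$$H_k\le f_k+\tfrac12H_k+\sum_{l>k}Q_{k,l}(H_l1_{H_l>\delta a_N}).$$
Since $H_k$ is finite almost everywhere, Markov's inequality gives
$$\eta_k(H_k>4Ra_N)\le\eta_k(E_k)+\frac1{a_N}\sum_{l>k}(\eta_l,H_l1_{H_l>\delta a_N}).$$
Multiply by $N$ and sum. By (16) and Lemma 3, we obtain $H_k\in\mathcal L(\eta_k)$ successively for $k=n,n-1,\dots,0$. ■

### C. Almost Sure Convergence

An almost sure statement involves the joint law of the runs with different $N$, which the algorithm does not specify. The Borel–Cantelli arguments of [1], [2] do not use this law, and [11] takes the runs to be independent. These two conventions lead to the same answer.

*Theorem 6:* Consider the mixture or bootstrap filter with any sampler of Section II-C, and let $(r_N)$ be a regular rate. The following are equivalent.

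(a) For all $1\le s\le t\le T$,
$$\sum_NN\,\pi_{s|s-1}(h_{s,t}>Nr_N)<\infty.$$

(b) For every joint law of the runs, every $1\le t\le T$ and every bounded Borel $\varphi$, almost surely
$$e^N_t(\varphi)\to0\quad\text{and}\quad e^N_t(\varphi)=O(r_N).\tag{18}$$

(c) For independent runs and every $1\le t\le T$, (18) holds almost surely for the single function $\varphi=1/(1+g_t)$.

Under these conditions, (18) holds uniformly over deterministic families of at most $N^\kappa$ functions bounded by one, for any fixed $\kappa$. It also holds with $\tilde\pi^N_{t|t}$ in place of $\pi^N_{t|t}$. If $r_N\sqrt{N/\log N}\to\infty$, then $O(r_N)$ improves to $o(r_N)$. Finally, for independent runs and bounded $\varphi$,
$$\limsup_N\sqrt{N/\log N}\,|e^N_t(\varphi)|\ge(\operatorname{Var}_{\pi_{t|t}}\varphi)^{1/2}\quad\text{almost surely}.\tag{19}$$

*Proof:* Let $n$ be the stage of the $\tilde x_t^j$. Then $(\mathrm C_n)$ is equivalent to (a) with horizon $t$, and $(\mathrm C_{n-1})$ to (a) with horizon $t-1$. Indeed, the $H_{k,l}$ are the functions $h_{s,t'}$ and, in the mixture filter, also $1$ and $K_sh_{s,t'}$. Lemma 3 covers these additional functions.

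We use two further facts. When $Z_{n+1}>0$,
$$(\tilde\pi^N_{t|t},\varphi)=\frac{Z_nS_n(g_t\varphi)}{NZ_{n+1}},\qquad NZ_{n+1}=Z_nS_n(g_t).\tag{20}$$
Also, Hoeffding's inequality for the last resampling shows that typically
$$|(\pi^N_{t|t}-\tilde\pi^N_{t|t},\varphi)|\le\sqrt{2(\kappa+2)\log N/N}\tag{21}$$
throughout any deterministic family of at most $N^\kappa$ functions bounded by one.

Assume (a). Apply Lemma 4 with the functions (11) to the numerator and denominator in (20), and then use (21). For small $\varepsilon$, the errors of both measures are typically at most
$$C\Big(\varepsilon r_N+\frac{\log N}{\varepsilon Nr_N}+\sqrt{\frac{\log N}N}\Big),$$
uniformly over the family and with $C$ independent of $\varepsilon$. The first Borel–Cantelli lemma gives the bound $O(r_N)$. Letting $\varepsilon\to0$ along a sequence gives convergence to zero and the assertion about $o(r_N)$. This proves (b), which contains (c).

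Assume (c), and suppose inductively that (a) holds with horizon $t-1$. Let $\varphi=1/(1+g_t)$ and $p=(\pi_{t|t},\varphi)>0$. By Kolmogorov's zero–one law, $\limsup|e^N_t(\varphi)|/r_N$ is a finite constant. The second Borel–Cantelli lemma and (21) then show that typically
$$|(\tilde\pi^N_{t|t},\varphi)-p|\le\min(Cr_N,\,p/2).$$
The function $g_t\varphi$ is bounded by one. Under $(\mathrm C_{n-1})$, Lemma 4 applies with $h_n=1$ and $h_k=H_{k,n-1}$ for $k<n$. So typically
$$|Z_nS_n(g_t\varphi)/N-p|\le Cr_N.$$
Solving (20) for $Z_{n+1}$ shows that typically $Z_{n+1}\le1+C_0r_N$. Lemma 5 completes the induction.

For (19), let $\sigma^2=\operatorname{Var}_{\pi_{t|t}}\varphi>0$ and $0<c<1$. Given $\tilde\pi^N_{t|t}$, the error is a constant plus the mean of $N$ centered, bounded i.i.d. variables, whose variance tends to $\sigma^2$. Apply the Berry–Esseen theorem. With probability tending to one, each of the two tails of this mean beyond $c\sigma\sqrt{\log N/N}$ has conditional probability at least $N^{-1/2}$. On one of these tails the constant does not reduce the absolute error. The second Borel–Cantelli lemma and $c\to1$ give (19). ■

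*Corollary 7:* For $r_N=N^{-\beta}$ with $0\le\beta<1/2$, condition (a) says that $h_{s,t}\in L^{2/(1-\beta)}(\pi_{s|s-1})$ for all $s\le t\le T$. For $r_N=\sqrt{\log N/N}$, it says that
$$\big(\pi_{s|s-1},\,h_{s,t}^4/\log^2(e+h_{s,t})\big)<\infty\qquad(s\le t\le T).\tag{22}$$
Under (a), the uniform distance between the distribution functions of $\pi^N_{t|t}$ and $\pi_{t|t}$ satisfies (18).

In particular, square integrability of the $h_{s,t}$ implies almost sure weak convergence for all $t\le T$. The converse holds if the runs are independent and each $g_t$ is continuous $\pi_{t|t}$-almost everywhere.

*Proof:* In Lemma 3, $\iota(v)$ has order $v^{1/(1-\beta)}$ and $v^2/\log v$ respectively. This gives the moment conditions.

In each coordinate, take the open and closed lower half-lines at the $j/N$-quantiles of the marginal of $\pi_{t|t}$, together with $\emptyset$ and $\mathbb R$. Their products form at most $(2N)^{n_x}$ sets. Every lower orthant lies between two of them whose masses differ by at most $n_x/N$. The uniform form of (18) now bounds the distance between the distribution functions.

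For the converse, weak convergence gives (c) with $r_N\equiv1$, by the portmanteau theorem. ■

A bounded likelihood satisfies (22). Thus [1, Theorem 2] holds without the Feller, continuity and strict positivity assumptions, for any number of strata, and at the rate $\sqrt{\log N/N}$. By (19), no faster rate holds in general.

Nothing above requires $g_t$ to be a likelihood. Taking pairs $(x_{t-1},x_t)$ as states and importance weights as the $g_t$ covers general proposals. Uniformly bounded conditional second moments of the weights give $h_{s,t}\le Cg_s\in L^2$. For multinomial resampling, they can therefore replace the fourth moments in [10].

Necessity does not extend to every particular coupling of the runs. For $T=1$ and nested i.i.d. samples, Kolmogorov's strong law needs only a first moment.

### D. A Singular Observation Model

Let the signal be a standard Gaussian random walk started at zero. Suppose it is observed with additive noise of density proportional to $|z|^{-b}e^{-|z|}$ for $z\ne0$, where $0<b<1$. The predictive densities are bounded, continuous and positive, so $\pi_{s|s-1}(g_s>v)$ has order $v^{-1/b}$. Each $K_tg_t$ is bounded, so $h_{s,t}\le Cg_s$. Condition (a) thus reduces to $\sum_NNa_N^{-1/b}<\infty$.

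For independent runs, every observation record and all four samplers, it follows that:

- almost sure weak convergence holds exactly when $b<1/2$;
- the rate $N^{-\beta}$, $0<\beta<1/2$, holds exactly when $\beta<1-2b$;
- the rate $\sqrt{\log N/N}$ holds exactly when $b\le1/4$.

A fourth moment hypothesis covers only $b<1/4$.

## IV. MULTIDIMENSIONAL ANTICORRELATED BOOTSTRAP FILTERING

### A. Tau-Leaping Systems

A tau-leaping system with step $\tau$, Borel propensities $\rho^i_t\ge0$ and jump vectors $\zeta^i$ corresponds to
$$\Gamma_t(x,u)=x+\sum_{i=1}^IF^{-1}_{\tau\rho^i_t(x)}(u_i)\,\zeta^i,$$
where $F_\lambda$ is the Poisson distribution function. Theorem 6 therefore settles the multidimensional problem posed in [1].

The mean estimator used there is also covered. Suppose the $g_t$ are bounded, the propensities grow at most polynomially, and $\mu$ has all moments. Append the $x_t^j$ as a last stage $n$, with $\eta_n=\pi_{t|t}$ and $P_n=\mathrm{Id}$. The kernels preserve polynomial growth, so the functions $h_k=Q_{k,n}(1+|x|)$ have all moments under $\eta_k$. Lemma 4, applied to the centered coordinates, shows that the particle mean has error $O(\sqrt{\log N/N})$ almost surely.

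The permutation in [1, Section IV] carries no channel index, and it must be drawn afresh for each channel. For example, start at the origin with two channels, jumps $(1,0)$ and $(0,1)$, Poisson means $\log2$, and two strata. A shared permutation leaves exactly half of the particles at the origin, whereas the true probability is $1/4$.

### B. The Exact Error Constant

The conditions of Theorem 6 do not depend on the sampler. The effect of anticorrelation appears in the constant. Fix $t$ and a bounded Borel $\varphi$, and for $s\le t$ define
$$\varphi_t=g_t\big(\varphi-(\pi_{t|t},\varphi)\big),\qquad\varphi_s=g_sK_{s+1}\varphi_{s+1},\qquad b_s(u)=\big(\pi_{s-1|s-1},\varphi_s(\Gamma_s(\cdot,u))\big).$$
Let $U^1,U^2\in(0,1)^I$ be two distinct members of one block, and put
$$\sigma^2=\operatorname{Var}_{\pi_{t|t}}\varphi+\sum_{s=1}^t\Big[(\pi_{s|s-1},\varphi_s^2)+(M-1)\operatorname{Cov}\big(b_s(U^1),b_s(U^2)\big)\Big].\tag{23}$$
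The covariance terms are absent when $M=1$.

*Theorem 8:* Consider the bootstrap filter with fixed $M$ and independent runs, and assume (22). Then almost surely
$$\limsup_N\sqrt{\frac N{2\log N}}\,|e^N_t(\varphi)|=\sigma.$$

*Proof:* Take $a_N=\sqrt{N\log N}$, append the last stage $n$ as above, and assume $(\pi_{t|t},\varphi)=0$. Put $f_k=Q_{k,n}\varphi$, so that $f_{s-1}=\varphi_s$. By (5),
$$NZ_ne^N_t(\varphi)=\sum_{k\le n}Z_kD_k(f_k).$$
By (12) and Lemma 4, almost surely $Z_k\to1$ and $D_k(f_k)=O(a_N)$. Hence
$$Ne^N_t(\varphi)=\sum_kD_k(f_k)+o(a_N).$$

For a function $f$ at stage $k=s-1$, let
$$v_k(f)=\operatorname{Var}_{\eta_k}f+(M-1)\operatorname{Cov}\big(b(U^1),b(U^2)\big),$$
where $b$ is formed from $f$ as $b_s$ is from $\varphi_s$. Let $v_n(f)=\operatorname{Var}_{\eta_n}f$. We must show that
$$\limsup_N\Big|\sum_kD_k(f_k)\Big|\Big/a_N=\sqrt{2v},\qquad v=\sum_kv_k(f_k).\tag{24}$$

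It suffices to prove (24) for arbitrary bounded $f_k$. Indeed, apply Lemma 4 up to stage $k$ with $h_l=Q_{l,k}(|f_k|1_{|f_k|>\Lambda})$. Here $d_N=(\varepsilon+V/\varepsilon)a_N$, so truncating $f_k$ at $\Lambda$ changes the left side of (24) by at most $C\sqrt V$. By dominated convergence, $V\to0$ as $\Lambda\to\infty$. The right side of (24) is continuous in $L^2$.

Let the $f_k$ be bounded. Given the earlier stages, $D_k(f_k)$ is a sum of at most $N$ independent, centered, uniformly bounded terms. Its conditional variance is $Nv_k^N$, where $v^N_k$ is obtained from $v_k(f_k)$ by replacing the preceding filter with its weighted particle approximation. At stage 0 no replacement is needed.

For each fixed $u$, Theorem 6 gives almost sure convergence of the particle integrals of $f_k(\Gamma_s(\cdot,u))$ and of its square. Fubini's theorem and bounded convergence then give $v^N_k\to v_k(f_k)$ almost surely. At stage $n$ this follows from Theorem 6 directly. By the second Borel–Cantelli lemma and a diagonal argument, there are deterministic $\delta_N\to0$ such that typically $|v_k^N-v_k(f_k)|\le\delta_N$.

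When this last inequality fails, replace $D_k(f_k)$ by an independent centered normal variable of variance $Nv_k(f_k)$. Almost surely this affects only finitely many $N$. Let $Y_N$ be the modified sum divided by $a_N$. Expand the conditional logarithmic moment generating function of each stage to second order. The remainder is $O(N(\log N/N)^{3/2})$, uniformly in the past. Successive conditioning therefore gives
$$\log\mathbb E\exp(zY_N\log N)=\big(z^2v/2+o(1)\big)\log N\qquad(z\in\mathbb R).$$

If $v>0$, the Gärtner–Ellis theorem [17] turns this into
$$\mathbb P(|Y_N|>c)=N^{-c^2/(2v)+o(1)}\qquad(c>0).$$
These probabilities are summable for $c>\sqrt{2v}$ and not summable for $c<\sqrt{2v}$. If $v=0$, Chernoff's bound makes them summable for every $c>0$. The two Borel–Cantelli lemmas prove (24). ■

For stratified sampling, the correction in (23) is the familiar one for Latin hypercube samples [18]. Average $b_s$ over the $M^I$ cells, and let $\sigma_J^2$ be the analysis-of-variance components of the result, indexed by nonempty sets $J$ of channels. Passing to a uniformly chosen different stratum multiplies a centered function of the stratum by $-1/(M-1)$ in conditional mean. Hence
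$$(M-1)\operatorname{Cov}\big(b_s(U^1),b_s(U^2)\big)=-\sum_{J\ne\emptyset}\Big(\frac{-1}{M-1}\Big)^{|J|-1}\sigma_J^2.$$
With one channel, stratification therefore never increases the error constant. With several channels, the correction tends to $-\sum_i\operatorname{Var}\mathbb E[b_s(U)|U_i]$ as $M\to\infty$. So for every sufficiently large fixed $M$ the constant is strictly below that of the naive filter, provided one of these variances is positive.

## V. CONCLUSION

On a fixed horizon, one series test decides whether anticorrelated particle filters with multinomial resampling converge almost surely at a given regular rate, however the runs are coupled. The test is the same in every dimension and for naive, antithetic, stratified and hybrid prediction. For the bootstrap filter with fixed block size, the effect of anticorrelation at the fastest rate is given exactly by (23). We have not determined this constant for growing blocks or for the mixture filter, and our bounds are not uniform in time.

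## REFERENCES

[1] P. A. Maginnis, M. West, and G. E. Dullerud, "Application of variance reduction techniques for tau-leaping systems to particle filters", *Proc. 51st IEEE Conf. Decision and Control*, 2012, pp. 6683–6689.

[2] D. Crisan and A. Doucet, "A survey of convergence results on particle filtering methods for practitioners", *IEEE Trans. Signal Process.*, vol. 50, 2002.

[3] N. J. Gordon, D. J. Salmond, and A. F. M. Smith, "Novel approach to nonlinear/non-Gaussian Bayesian state estimation", *Proc. Inst. Elect. Eng. F*, vol. 140, 1993.

[4] D. T. Gillespie, "Approximate accelerated stochastic simulation of chemically reacting systems", *J. Chem. Phys.*, vol. 115, 2001.

[5] S. Bizjajeva and J. Olsson, "Antithetic sampling for sequential Monte Carlo methods with application to state-space models", *Ann. Inst. Statist. Math.*, vol. 68, 2016.

[6] M. Gerber, N. Chopin, and N. Whiteley, "Negative association, ordering and convergence of resampling methods", *Ann. Statist.*, vol. 47, 2019.

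[7] P. Del Moral, *Feynman–Kac Formulae*, Springer, 2004.

[8] P. Del Moral and M. Gerber, "A perturbation theory for Feynman–Kac models and their particle interpretations", arXiv:2610.21587, 2026.

[9] R. Douc, A. Guillin, and J. Najim, "Moderate deviations for particle filtering", *Ann. Appl. Probab.*, vol. 15, 2005.

[10] I. S. Mbalawata and S. Särkkä, "Moment conditions for convergence of particle filters with unbounded importance weights", arXiv:1403.6585, 2014.

[11] P. B. Rohrbach and R. L. Jack, "Convergence of random-weight sequential Monte Carlo methods", arXiv:2208.12108, 2022.

[12] P. L. Hsu and H. Robbins, "Complete convergence and the law of large numbers", *Proc. Nat. Acad. Sci. USA*, vol. 33, 1947.

[13] P. Erdős, "On a theorem of Hsu and Robbins", *Ann. Math. Statist.*, vol. 20, 1949.

[14] L. E. Baum and M. Katz, "Convergence rates in the law of large numbers", *Trans. Amer. Math. Soc.*, vol. 120, 1965.

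[15] T. L. Lai, "Limit theorems for delayed sums", *Ann. Probab.*, vol. 2, 1974.

[16] S. Chatterjee, "Stein's method for concentration inequalities", *Probab. Theory Related Fields*, vol. 138, 2007.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, Springer, 2nd edition, 1998, Theorem 2.3.6.

[18] M. Stein, "Large sample properties of simulations using Latin hypercube sampling", *Technometrics*, vol. 29, 1987.
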